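# A Fourth-Root Law for Decomposing Convex Multiobjective Problems into Subproblems of Proportional Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Decision space decomposition replaces a multiobjective optimization problem (MOP) in $n$ variables by its restrictions to affine subspaces. We determine, up to logarithmic factors, how many such subproblems a randomized method needs to find an $\varepsilon$-efficient solution when their dimension lies between $\alpha n$ and $(1-\alpha)n$, for fixed $\alpha$, large $n$, and small $\varepsilon$. A subproblem reveals the objectives on its whole subspace, and computation is not charged. For continuous convex objectives with values in $[0,1]$ on a convex body, $O(n^{1/4}\log^8(n/\varepsilon))$ subproblems suffice, and $\Omega((n/\log n)^{1/4})$ are necessary once $\varepsilon\le 1/(5n)$. For 1-Lipschitz explicitly quasiconvex objectives on a convex body in the unit ball and $\varepsilon\le n^{-3}$, the number is $\sqrt n\log(1/\varepsilon)$ up to powers of $\log n$. For strictly convex objectives, repeated use of the method gives finite sets that converge to the efficient set in the Painlevé-Kuratowski sense.

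**Keywords** vector optimization · decomposition · efficient set · oracle complexity · random subspaces

## 1 Introduction

Models of design and planning often combine several conflicting objectives with more decision variables than can be handled at once. Decomposition responds by examining smaller problems and assembling a solution from them. For multiobjective optimization problems (MOPs), much more is known about splitting the objectives than about splitting the decision space [24].

Cuenca Mira and Miguel García [4] recover the efficient set from a family of subsets of the feasible set by a second optimization. Soriano, Mitkovski, and Wiecek [21] avoid that step by using many partitions of the feasible set, into lines or hyperplanes. They prove set convergence of the line decomposition for strictly convex objectives on a polytope, without bounding the number of subproblems. A fixed partition into coordinate blocks is no substitute, since monotone block methods can stall even for two objectives [20]. This leaves a basic question: how many lower-dimensional subproblems does it take to solve an MOP?

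The classical benchmark comes from pointwise information. Convex minimization to high accuracy $\varepsilon$ takes on the order of $n\log(1/\varepsilon)$ subgradients [18], and deterministic methods need nearly $n^2$ function values [10]. Two subproblems of dimension $n/2$ determine a gradient, so $O(n\log(1/\varepsilon))$ such subproblems suffice. Simulated annealing needs only about $\sqrt n$ phases, but each phase samples in the full space [8]. Guarantees for random subspace methods, such as those in [13], depend on additional structure. We know of no published bound that is sublinear in $n$ for general convex objectives.

The goal of this paper is to answer the question for subproblems whose dimension is a fixed proportion of $n$. At high accuracy and up to logarithmic factors, the answer is $n^{1/4}$ for bounded convex objectives and $n^{1/2}$ for Lipschitz explicitly quasiconvex objectives. Thus such a subproblem is worth polynomially many gradients. On the other hand, no bound independent of $n$ is possible, even if every subproblem retains 99% of the dimensions.

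These are statements about information. A subproblem reveals the objectives on an entire affine subspace, and only subproblems are counted. The lower bounds therefore apply to every method that works with efficient sets of subproblems. The methods attaining the upper bounds use more than these sets, and we do not claim that they run in polynomial time.

The proofs build on several known ideas. Both methods localize by cutting planes [18] and use recent estimates for isotropic convex bodies [1, 11, 12]. The convex method averages its iterates as in accelerated level methods [14], and it uses the stability of Steiner points known from nested convex body chasing [3]. Its analysis applies Gordon's inequality [6] to both a primal and a dual problem, as in [22]. The main new step, Proposition 5.1, shows that progress observed inside a random subspace transfers to a point outside that subspace. The lower bounds combine Nemirovski's shifted linear functions [17] and the idea of a wall [2] with a random polytope in the spirit of [5].

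Section 2 collects the notation and the results that we quote. The main theorems and their consequence for set convergence are stated in Section 3. The upper bounds are proved in Sections 4 and 5 and the lower bounds in Section 6. Section 7 concludes.

## 2 Notation and Preliminaries

We write $|\cdot|$ for the Euclidean norm, $B$ for the unit ball of $\mathbb R^n$, and $P_U$ for the orthogonal projection onto $U$. A *flat* is an affine subspace. A *convex body* is a compact convex set with nonempty interior. Random subspaces are uniformly distributed.

Throughout, $\alpha\in(0,1/2]$ is fixed and $n\ge n_0(\alpha)$ is large. Positive constants $c,C$ depend only on $\alpha$ and may change from line to line. We put
$$h=\lfloor \alpha n/4\rfloor,\qquad \beta=h/n .$$

### 2.1 Multiobjective Optimization

We consider the problem
$$\min\ f(x)=[f_1(x),\dots,f_p(x)]\quad\text{s.t. } x\in X, \tag{1}$$
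where $X\subseteq\mathbb R^n$ is a convex body and $p\ge1$. Its efficient set is $\mathcal E(X)$. A point $x\in X$ is called *$\varepsilon$-efficient* if no $y\in X$ satisfies $f_i(y)<f_i(x)-\varepsilon$ for all $i$.

A quasiconvex function $\phi$ is *explicitly quasiconvex* if $\phi(y)<\phi(x)$ implies $\phi<\phi(x)$ on the open segment between $x$ and $y$. Convex functions have this property, and finite maxima and strictly increasing transformations preserve it. We study two classes of problems.

- In class $\mathcal C$, each $f_i:X\to[0,1]$ is continuous and convex.
- In class $\mathcal Q$, $X\subseteq B$ and each $f_i$ is 1-Lipschitz and explicitly quasiconvex.

For $r\in\mathbb R^p$ let
$$\phi_r(x)=\max_i\,(f_i(x)-r_i). \tag{2}$$
Every point with $\phi_r(x)\le\min_X\phi_r+\varepsilon$, called an $\varepsilon$-minimizer of $\phi_r$, is $\varepsilon$-efficient.

### 2.2 Decomposition Methods

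**Definition 2.1** A *subproblem of dimension $k$* is the restriction of (1) to a flat $A$ with $\dim A\le k$. A *decomposition method* knows $X$, chooses such flats one at a time, receives $f|_{X\cap A}$ for each, and returns a point of $X$. Its choices may depend on earlier answers and on its own random draws.

For $\mathcal F\in\{\mathcal C,\mathcal Q\}$, let $N_{\mathcal F}(n,k,\varepsilon)$ be the least number of subproblems with which some method returns an $\varepsilon$-efficient point with probability at least $2/3$ on every problem in $\mathcal F$. The number $p$ is fixed and arbitrary.

### 2.3 Convex Bodies and Gaussian Processes

Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$, and let $\zeta$ be uniform on the sphere of radius $\sqrt n$. A nonempty bounded set $S$ has support function $\sigma_S$ and Gaussian width $w(S)=\mathbb E\sigma_S(\xi)$. The gauge of $K$ is $\|\cdot\|_K$. A convex body is *isotropic* if its uniform distribution has mean zero and identity covariance. Every convex body is isotropic in suitable affine coordinates.

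**Theorem 2.1** *Let $K\subseteq\mathbb R^n$ be isotropic and $Y$ be uniform on $K$.*

1. *[9] $B\subseteq\operatorname{int}K$ and $K\subseteq(n+1)B$.*
2. *[1, Corollary 1.6] $\mathbb E\sigma(\xi)\le C\log n\;\mathbb E\sigma(Y)$ for every nonnegative sublinear function $\sigma$. In particular, $\mathbb E\|\xi\|_K\le C\log n$.*
3. *[16], [1, Corollary 1.7] $w(K)\le Cn\log^2n$.*
4. *[11, 7] $\mathbb P(|F(Y)-\mathbb EF(Y)|\ge t)\le C\exp(-ct/\sqrt{\log n})$ for every 1-Lipschitz $F$.*
5. *[12] The orthogonal projection of $Y$ onto any $j$-dimensional subspace has density at most $C^j$.*

Below, $\|\cdot\|_{\psi_2}$ denotes the subgaussian norm.

**Theorem 2.2**

1. *[23, Theorem 9.4.2] If $S$ is bounded and $E$ is a random subspace of codimension $h$, then $\mathbb E\operatorname{diam}(S\cap E)\le Cw(S)/\sqrt h$.*
2. *[23, Theorems 8.5.5, 8.6.1] Let $(Z_t)_{t\in T}$ be a centered process on a bounded Euclidean set with $\|Z_t-Z_{t'}\|_{\psi_2}\le|t-t'|$. Then $\sup_{t,t'}|Z_t-Z_{t'}|\le C(w(T)+x\operatorname{diam}T)$ with probability at least $1-2\exp(-x^2)$.*
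3. *[15, Theorem 5.17] If $F$ is 1-Lipschitz on $SO(n)^3$ with the Hilbert-Schmidt metric, then $\|F-\mathbb EF\|_{\psi_2}\le C/\sqrt n$ under Haar measure.*

The next lemma describes when random discs meet a convex set.

**Lemma 2.1** *Let $D\subseteq\mathbb R^n$ be nonempty, compact, and convex, and let $Z\subseteq\mathbb R^n$ be bounded. Let $G\in\mathbb R^{n\times d}$, $\gamma\in\mathbb R^d$, and $\xi$ be independent and standard Gaussian, and let $B^d$ be the unit ball of $\mathbb R^d$.*

1. *For $s>0$, the probability that $z+sGB^d$ misses $D$ for some $z\in Z$ is at most*
$$2\,\mathbb P\Big(\sup_{z\in Z}\operatorname{dist}(z+s\xi,D)\ge s|\gamma|\Big).$$
2. *The probability that $z+GB^d$ meets $D$ for some $z\in Z$ is at most*
$$2\,\mathbb P\Big(\inf_{z\in Z,\ 0\le s\le1}\big[\operatorname{dist}(z+s\xi,D)-s|\gamma|\big]\le1\Big).$$

*Proof* We may assume that $Z$ is compact. Let the matrix $\Gamma$, the vectors $g,g'$, and the scalar $g_0$ be independent and standard Gaussian. For any compact set of triples $(\theta,z,t)$,
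$$\mathbb P\big(\exists(\theta,z,t):|\Gamma\theta+z|<t\big)\le2\,\mathbb P\big(\exists(\theta,z,t):\big||\theta|g+z\big|+\langle g',\theta\rangle\le t\big). \tag{3}$$
This is Gordon's min-max comparison [6, 22] for the processes $\langle\nu,\Gamma\theta\rangle+g_0|\theta|$ and $|\theta|\langle\nu,g\rangle+\langle g',\theta\rangle$, where $|\nu|=1$. Their covariances differ by $(|\theta||\theta'|-\langle\theta,\theta'\rangle)(1-\langle\nu,\nu'\rangle)$, which is nonnegative and vanishes for $\theta=\theta'$. The factor 2 comes from restricting to $g_0\le0$.

If $z+sGB^d$ misses $D$, then some unit vector $\theta$ satisfies $s|G^T\theta|<\langle\theta,z\rangle-\sigma_D(\theta)$. Apply (3) with $\Gamma=G^T$, $g=\gamma$, and $g'=-\xi$. The event on the right implies
$$s|\gamma|\le\langle\theta,z+s\xi\rangle-\sigma_D(\theta)\le\operatorname{dist}(z+s\xi,D),$$
which gives part 1. For part 2, apply (3) with $\Gamma=G$ to the triples in $B^d\times(Z-D)\times\{1\}$. □

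## 3 Complexity of Decomposition and Convergence to the Efficient Set

The following is our main result.

**Theorem 3.1** *Let $\alpha\in(0,1/2]$, $n\ge n_0(\alpha)$, $p\ge1$, and $0<\varepsilon<1/2$.*

1. *If $k\ge\alpha n$, then $N_{\mathcal C}(n,k,\varepsilon)\le Cn^{1/4}\log^8(n/\varepsilon)$.*
2. *If $k\le(1-\alpha)n$ and $\varepsilon\le1/(5n)$, then $N_{\mathcal C}(n,k,\varepsilon)\ge c\,(n/\log n)^{1/4}$. This holds already for strongly convex 1-Lipschitz objectives on $X=B$.*

Increasing transformations of the objectives leave the efficient set unchanged, but allowing them changes the exponent.

**Theorem 3.2** *Let $\alpha,n,p,\varepsilon$ be as in Theorem 3.1.*

1. *If $k\ge\alpha n$, then $N_{\mathcal Q}(n,k,\varepsilon)\le C\sqrt n\,(\log n)^{3/2}\log(1/\varepsilon)$.*
2. *If $k\le(1-\alpha)n$ and $\varepsilon\le n^{-3}$, then $N_{\mathcal Q}(n,k,\varepsilon)\ge c\sqrt{n/\log n}\,\log(1/\varepsilon)$. This holds already for increasing transformations of strongly convex objectives on $X=B$.*

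The upper bounds are proved by minimizing (2), in Propositions 4.1 and 5.2. Varying $r$ approximates the whole efficient set.

**Corollary 3.1** *Let (1) belong to $\mathcal C$, and let $k\ge\alpha n$ and $0<\varepsilon<1/2$. With probability at least $2/3$, a method using at most*
$$Cp^2(3/\varepsilon)^{p-1}n^{1/4}\log^9(n/\varepsilon)$$
*subproblems returns a finite set $\mathcal E_\varepsilon$ of $\varepsilon$-efficient points with the following property: for each $y\in X$, some $x\in\mathcal E_\varepsilon$ satisfies $f_i(x)\le f_i(y)+\varepsilon$ for all $i$.*

*If the objectives are strictly convex, any such sets converge to $\mathcal E(X)$ in the Painlevé-Kuratowski sense as $\varepsilon\to0$.*

*Proof* There are at most $p(3/\varepsilon)^{p-1}$ vectors $r\in\frac\varepsilon2\mathbb Z^p\cap[0,1]^p$ with $\min_ir_i=0$. For each, apply Proposition 5.2 to $(1+\phi_r)/2$ with accuracy $\varepsilon/4$. Repeat this $Cp\log(n/\varepsilon)$ times and keep the best point $x_r$. With probability at least $2/3$, every $x_r$ is an $\varepsilon/2$-minimizer of $\phi_r$.

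Given $y$, let $\mu=\min_if_i(y)$ and obtain $r_i$ by rounding $f_i(y)-\mu$ down to the grid. Then $\phi_r(y)\le\mu+\varepsilon/2$, and so $f_i(x_r)\le r_i+\mu+\varepsilon\le f_i(y)+\varepsilon$.

Now assume strict convexity and let $\varepsilon\to0$. A cluster point of points of $\mathcal E_\varepsilon$ is weakly efficient, and hence efficient. Conversely, let $y\in\mathcal E(X)$, and let $x$ be a cluster point of the points associated with $y$ above. Then $f_i(x)\le f_i(y)$ for all $i$. Thus $x=y$, since otherwise their midpoint would dominate $y$. □

*Remark 3.1* For $n/2\le k<n$, the factor $n^{1/4}\log^8(n/\varepsilon)$ in Theorem 3.1 can be replaced by $(n-k)^{1/4}\log^8((n-k)/\varepsilon)$. Take a linear surjection $\pi$ onto $\mathbb R^{n'}$, where $n'=\max\{2(n-k),n_0(1/2)\}$. Apply Proposition 5.2 to $y\mapsto\min\{\phi_0(x):x\in X,\ \pi x=y\}$, after shrinking $\pi X$ by the factor $1-\varepsilon/2$ about an interior point to ensure continuity. Flats of dimension $n'-(n-k)\ge n'/2$ pull back to flats of dimension $k$. In particular, the number of hyperplane subproblems can be bounded independently of $n$.

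## 4 Random Decomposition for Quasiconvex Objectives

In this section and the next, $k\ge\alpha n$. We first show that a bounded number of subproblems yields all tangent planes along a random flat.

Let $g$ be continuous and convex on a closed convex set $D$, let $b\in\operatorname{int}D$, and let $U$ be a subspace. Denote by $g_U$ the supremum of the functions $g(x)+\langle\nabla g(x),\cdot-x\rangle$ over all $x\in(b+U)\cap\operatorname{int}D$ at which $g$ is differentiable. Split the coordinates into $\lceil n/h\rceil$ blocks of size at most $h$, spanning subspaces $W_j$.

**Lemma 4.1** *Let $U$ be a random subspace of dimension $2h$. Then $g_U$ is determined by the restrictions of $g$ to the flats $b+U+W_j$. Moreover, $g_U\le g$ on $D$, and almost surely $g_U=g$ on $(b+U)\cap D$.*

*Proof* A convex function is differentiable at an interior point exactly when its $n$ partial derivatives exist [19, Theorem 25.2]. This gives the first claim, and convexity gives the second.

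A uniform point of a centered ball of $U$ has an absolutely continuous law in $\mathbb R^n$. Hence, almost surely, the points of differentiability are dense in $(b+U)\cap\operatorname{int}D$. Gradients are locally bounded, so $g_U=g$ on this set. For a boundary point $x$ of $D$ in $b+U$, let $t\downarrow0$ in
$$g((1-t)x+tb)=g_U((1-t)x+tb)\le(1-t)g_U(x)+tg(b).\qquad\square$$

Call $b+V$ a *test flat* if $b$ is uniform in $B$ and $V$ is an independent random subspace of dimension $h$.

**Lemma 4.2** *Let $K$ be isotropic, let $D$ be a bounded open convex set containing a point $o$, and let $g=\|\cdot-o\|_{D-o}$. Suppose that a test flat misses $D$ with probability at least $1/2$. Let $b$ be uniform in $B$ and $U$ be an independent random subspace of dimension $2h$. Then, with probability at least $0.3$,*
$$\operatorname{vol}(K\cap\{g_U\le1\})\le\exp\big(-c\sqrt n/(\log n)^{3/2}\big)\operatorname{vol}K.$$

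*Proof* Define
$$T=\{u\in B:\langle u,y-b\rangle\le0\text{ whenever }g_U(y)\le1\}.$$
We show that $T$ has large width. Let $V$ be a random $h$-dimensional subspace of $U$, so that $b+V$ is a test flat. The convex function $\bar g(y)=\min_{y+V}g$ is almost surely differentiable at $b$. Its gradient $\nu$ there is orthogonal to $V$ and depends only on $(b,V)$.

The convex function $y\mapsto\inf_{y+V}g_U$ is at most $\bar g$ and agrees with it at $b$. It is therefore finite, and its only subgradient at $b$ is $\nu$. Hence
$$g_U(y)\ge\bar g(b)+\langle\nu,y-b\rangle\quad\text{for all }y.$$
If $b+V$ misses $D$, then $\bar g(b)\ge1>\bar g(o)$. In that case $\nu\ne0$ and $u=\nu/|\nu|\in T$.

Put $E=U\cap V^\perp$. Given $(b,V)$, the space $E$ is random in $V^\perp$, so $|P_Uu|^2=|P_Eu|^2\ge\beta/2$ with probability at least $0.9$. Given $(b,U)$, the set $T$ is fixed and $E$ is random of codimension $h$ in $U$. By Theorem 2.2(1), with probability at least $0.9$,
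$$\operatorname{diam}(P_UT\cap E)\le Cw(P_UT)/\sqrt h\le Cw(T)/\sqrt h.$$
Since $P_UT\cap E$ contains $0$ and $P_Uu$, we have $w(T)\ge c\sqrt n$ with probability at least $0.3$.

The function $\sigma_T$ is nonnegative, sublinear, and 1-Lipschitz, and it is at most $|b|\le1$ on $\{g_U\le1\}$. When $w(T)\ge c\sqrt n$, its mean on $K$ is at least $c\sqrt n/\log n$ by Theorem 2.1(2). Theorem 2.1(4) completes the proof. □

**Proposition 4.1** *Let $\phi$ be continuous and explicitly quasiconvex on a convex body $X$, with minimizer $x^*$, and let $0<\varepsilon<1/2$. Using $C\sqrt n(\log n)^{3/2}\log(1/\varepsilon)$ subproblems, one finds with probability at least $2/3$ a point $\hat x$ with*
$$\phi(\hat x)\le\max_{x\in X}\phi(x^*+\varepsilon(x-x^*)).$$

*Proof* Start with $K=X$. In each round, choose coordinates in which $K$ is isotropic, and find the minima $\ell_1,\ell_2$ of $\phi$ on two independent test flats. Both flats meet $\operatorname{int}X$.

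If $\ell_1<\ell_2$, let $D=\{x\in\operatorname{int}X:\phi(x)<\ell_2\}$ and choose $o\in D$ on the first flat. Draw new $b,U$ and replace $K$ by $K\cap\{g_U\le1\}$, with $g$ as in Lemma 4.2. On a flat through $o$, the gauge $g$ is determined by the restriction of $\phi$. By Lemma 4.1, the round therefore uses at most $C$ subproblems of dimension at most $3h+1\le k$.

A cut retains every point of $K$ with $\phi<\ell_2$. Thus $K$ remains a convex body, and every removed point is worse than the best point $\hat x$ found so far.

Let $\ell$ be the minimum of $\phi$ on a test flat. Its law has no atom at any $a>\phi(x^*)$. Indeed, if $\ell=a$, explicit quasiconvexity puts $b$ on the boundary of the convex set $\{\phi<a\}+V$, and this boundary has measure zero.

If $\mathbb P(\ell=\phi(x^*))\ge1/4$, the round finds a minimizer with probability at least $1/4$. Otherwise there are $a_1<a_2$ with $\mathbb P(\ell\le a_1)=1/4$ and $\mathbb P(\ell\le a_2)=1/2$. With probability $1/16$ we have $\ell_1\le a_1<\ell_2\le a_2$, and then Lemma 4.2 applies.

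So each round, given the past, has probability at least $0.3/16$ of finding a minimizer or achieving the volume reduction in Lemma 4.2. After the stated number of rounds, Chernoff's bound shows that, with probability at least $2/3$, either $\hat x$ is a minimizer or $\operatorname{vol}K<\varepsilon^n\operatorname{vol}X$. In the second case a point of $x^*+\varepsilon(X-x^*)$ has been removed. □

Applying Proposition 4.1 to $\phi_0$ with accuracy $\varepsilon/2$ proves Theorem 3.2(1). This method only compares values. In the next section we use the values themselves.

## 5 Random Decomposition for Convex Objectives

The method keeps a set $M$ of candidate solutions and a center $m$. In a round, either the width of $M$ drops substantially, or $m$ moves a fraction of about $n^{-1/4}$ of the way toward the Steiner point of $M$. We show that each such move reduces a bound on the gap to a target value by the same fraction.

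### 5.1 Steiner Points

The Steiner point of a nonempty compact convex set $M$ is
$$\operatorname{st}M=\mathbb E\nabla\sigma_M(\xi)=\mathbb E[\xi\,\sigma_M(\xi)]\in M.$$
For $\delta\ge1$, let $S(M,\delta)$ consist of the vectors $\operatorname{st}M'-\operatorname{st}M$, where $M'\subseteq M$ is nonempty, compact, and convex with $w(M')\ge w(M)-\delta$. The first estimate below follows the argument of [3].

**Lemma 5.1** *If $\operatorname{diam}M\le n^2$, then $S(M,\delta)\subseteq5\delta\sqrt{\log n}\,B$ and $w(S(M,\delta))\le\sqrt{2\delta\,w(M)}$.*

*Proof* The variable $\sigma_M(\xi)-\sigma_{M'}(\xi)$ lies in $[0,n^2|\xi|]$ and has mean at most $\delta$. For a unit vector $\nu$ and $t=4\sqrt{\log n}$,
$$\langle\operatorname{st}M-\operatorname{st}M',\nu\rangle\le t\delta+n^2\,\mathbb E\big[|\xi|^2\mathbf 1_{\langle\xi,\nu\rangle>t}\big]\le t\delta+1.$$

Next, for $a>0$ and any vector $\xi'$, convexity gives
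$$a\langle\operatorname{st}M',\xi'\rangle\le\mathbb E_\xi\sigma_{M'}(\xi+a\xi')-w(M')\le\mathbb E_\xi\sigma_M(\xi+a\xi')-w(M)+\delta.$$
Take the supremum over $M'$ and average over a Gaussian $\xi'$. This yields
$$a\,w(S(M,\delta))\le(\sqrt{1+a^2}-1)w(M)+\delta\le a^2w(M)/2+\delta.$$
Optimizing over $a$ finishes the proof. □

### 5.2 Moving the Center

For a nonempty compact convex set $D$ define
$$\Delta(x,v,D)=\mathbb E\operatorname{dist}(x+v\zeta,D).$$
This is convex in $x$. It is nondecreasing and $\sqrt n$-Lipschitz in $v\ge0$. Put $s_0=\sqrt\beta/2$ and $\rho=s_0\sqrt h/4$.

**Definition 5.1** A point $x$ is *$q$-central* for $D$ if $\Delta(x,\sqrt{1+s^2},D)\le sq$ for some $s\in[s_0,1]$.

By Lemma 2.1, this says roughly that a random disc of dimension $q^2$ around $x+\zeta$ meets $D$.

Let $P$ be the projection onto a random $h$-dimensional subspace, and let $\Pi=P/\beta$. Let $\zeta'$ be a copy of $\zeta$, with $P,\zeta,\zeta'$ independent. Define
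$$\eta(u,a,a',s)=(\Pi-I)u+(a\Pi+a'I)\zeta+s\zeta'.$$
Then $\mathbb E\eta=0$ and $\mathbb E|\eta|^2=nv^2$, where $v\ge0$ is given by
$$v^2=(\beta^{-1}-1)|u|^2/n+a^2/\beta+2aa'+a'^2+s^2. \tag{4}$$
The next lemma says that $\eta$ acts like the noise $v\zeta$, simultaneously for all $u$ in a set of small width. Write
$$e(S)=w(S)/\sqrt n+\sqrt{\log n}.$$

**Lemma 5.2** *Let $D$ be nonempty, compact, and convex, let $0\in S\subseteq\sqrt nB$, and let $\kappa\in\{0,1\}$. With probability at least $1-n^{-3}$, for all $u\in S$ and $a,a',s\in[-1,1]$,*
$$\big|\max\{\operatorname{dist}(\kappa u+\eta,D),\rho\}-\max\{\Delta(\kappa u,v,D),\rho\}\big|\le Ce(S).$$

*Proof* Let $H(x)=(n+\operatorname{dist}(x,D)^2)^{1/2}$. If $y$ is $x$ minus its nearest point in $D$, then $\nabla H(x)=y/\sqrt{n+|y|^2}$. Since $y$ is a 1-Lipschitz function of $x$, the gradient has norm at most 1 and is $n^{-1/2}$-Lipschitz.

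Generate $P,\zeta,\zeta'$ from three independent rotations. Put $t=(u/\sqrt n,a,a',s)$, so that $|t|\le2$, and let $z_t=\kappa u+\eta$. The vector $z_t$ is linear in $t$. Both $z_t$ and its derivative on $SO(n)^3$ have norm at most $C\sqrt n|t|$. By the chain rule, the derivative of $H(z_t)-H(z_{t'})$ has norm at most
$$n^{-1/2}|z_t-z_{t'}|\cdot C\sqrt n+C\sqrt n|t-t'|\le C\sqrt n|t-t'|.$$
By Theorem 2.2(3), the increments of $H(z_t)-\mathbb EH(z_t)$ have subgaussian norm at most $C|t-t'|$. This process vanishes at $t=0$. Theorem 2.2(2) therefore gives
$$\sup_t|H(z_t)-\mathbb EH(z_t)|\le Ce(S) \tag{5}$$
with probability at least $1-n^{-3}$.

To identify the mean, fix $t$ and a unit vector $\nu$ parallel to $u$. By Theorem 2.2(3), the variables $\langle\eta,\nu\rangle$ and $|\eta|-v\sqrt n$ have second moments at most $C$. The law of $\eta$ is invariant under rotations fixing $\nu$. The vector $v\zeta$ has the same properties. Couple the two vectors so that their components in $\nu^\perp$ have the same direction. Their mean distance is then at most $C$.

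Since $\operatorname{dist}(\kappa u+v\zeta,D)$ has variance at most $C$, it follows that
$$\big|\mathbb EH(z_t)-(n+\Delta(\kappa u,v,D)^2)^{1/2}\big|\le C. \tag{6}$$
Finally, $\rho\ge c\sqrt n$, so for $x\ge0$ the quantity $\max\{x,\rho\}$ is a $C$-Lipschitz function of $\sqrt{n+x^2}$. Combine this with (5) and (6). □

We can now transfer progress from a random flat to a new center. Put $\Lambda=\sqrt{8/\beta}$.

**Proposition 5.1** *There is a constant $C_1$ with the following property. Let $D,D^+$ be compact convex sets and let $m$ be $q$-central for $D$. Let $\bar y\in\mathbb R^n$, $0<\lambda\le\beta/4$, $\omega\ge0$, and $0\in S\subseteq\sqrt{h/2}\,B$. Put*
$$b=(1-\lambda)m+\lambda\bar y,\qquad q^+=q+C_1(e(S)+\lambda\omega),$$
*and assume $\sqrt h/2\le q\le q^+\le\sqrt h$. Let $U$ be a random subspace of dimension $2h$, independent of $\zeta$.*

*With probability at least $1-n^{-2}$, for all $y,y'$ with $\lambda(y-\bar y)\in S$ and $|y'-y-\Lambda\zeta|\le\omega$, there is $x_0\in D$ such that*

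1. *the point $x=(1-\lambda)x_0+\lambda y'$ lies in $b+U$, and*
2. *if $x\in D^+$, then $(1-\lambda)m+\lambda y$ is $q^+$-central for $D^+$.*

*Proof* Let $\chi=(q^+-q)/2$ and $d=\lfloor(q+\chi)^2\rfloor\le h$. Realize $U$ as the sum of the range of $P$ and the range of an independent $n\times h$ Gaussian matrix. Let $G$ consist of the first $d$ columns of that matrix.

We apply Lemma 2.1 twice, conditionally on $(P,\zeta)$, and take $\zeta'=\sqrt n\,\xi/|\xi|$. With probability at least $1-n^{-3}$, the auxiliary vectors of that lemma satisfy
$$|\xi-\zeta'|\le C\sqrt{\log n},\qquad\big||\gamma|-\sqrt d\big|\le C\sqrt{\log n}. \tag{7}$$
For $u\in S$ define $a_u>0$ by $(\beta^{-1}-1)|u|^2/n+a_u^2/\beta=1$. Then $\sqrt{\beta/2}\le a_u\le\sqrt\beta$.

*Step 1: existence of $x_0$.* Let $s$ witness the centrality of $m$. Put $s'=(1-\lambda)s\ge s_0/2$, $D_0=(1-\lambda)(D-m)$, and
$$Z=\{\eta(u,a_u,-\lambda\Lambda,0):u\in S\}+\lambda\omega B.$$
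Since $a_u\Lambda\ge2$ and $\lambda\Lambda^2\le2$, formula (4) for the parameters $(u,a_u,-\lambda\Lambda,s')$ gives
$$v^2=1-2a_u\lambda\Lambda+\lambda^2\Lambda^2+s'^2\le(1-\lambda)^2(1+s^2).$$
Hence $\Delta(0,v,D_0)\le s'q$. Also $\rho\le s'q$. On the event (7) and the event of Lemma 5.2 with $\kappa=0$,
$$\sup_{z\in Z}\operatorname{dist}(z+s'\xi,D_0)\le s'q+Ce(S)+\lambda\omega<s'|\gamma|,$$
provided that $C_1$ is large. By Lemma 2.1(1), with probability at least $1-4n^{-3}$, every $z\in Z$ has some $\theta\in B^d$ with $z+G\theta\in D_0$.

Given $y,y'$, take $u=\lambda(y-\bar y)$ and
$$z=\eta(u,a_u,-\lambda\Lambda,0)-\lambda(y'-y-\Lambda\zeta).$$
Then $x_0=m+(z+G\theta)/(1-\lambda)$ belongs to $D$, and substitution gives
$$x=b+\Pi(u+a_u\zeta)+G\theta\in b+U. \tag{8}$$

*Step 2: centrality.* We may assume $D^+\ne\emptyset$. Let $S'$ be the set of $u\in S$ for which $b+u$ is not $q^+$-central for $D^+$. This set is not random. We claim that
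$$\Delta(b+u,\sqrt{1+s^2},D^+)\ge\max\{s\sqrt d,\rho\}+s_0\chi\qquad(u\in S',\ 0\le s\le1). \tag{9}$$
For $s\ge s_0$, the left side exceeds $sq^+$, which suffices. For $s<s_0$, the Lipschitz property of $\Delta$ shows that it exceeds $s_0q^+-\sqrt n(s_0^2-s^2)/2$. Since $s_0\sqrt n=\sqrt h/2\le\sqrt d$, the subtracted term is at most $(s_0-s)\sqrt d$, and it is also at most $\rho$. As $q^+\ge\sqrt d+\chi$ and $s_0\sqrt d\ge2\rho$, inequality (9) follows.

Apply Lemma 5.2 to $D^+-b$ with $\kappa=1$ and the parameters $(u,a_u,0,s)$, for which $v^2=1+s^2$. Together with (7) and (9), it gives, for large $C_1$,
$$\operatorname{dist}(b+\Pi(u+a_u\zeta)+s\xi,D^+)\ge s|\gamma|+2\qquad(u\in S',\ 0\le s\le1).$$
By Lemma 2.1(2), with probability at least $1-4n^{-3}$, no point of the form (8) with $u\in S'$ lies in $D^+$. Since $b+u=(1-\lambda)m+\lambda y$, part 2 follows. □

### 5.3 The Method

Let $L=\log(n/\varepsilon)$ and
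$$\omega=c_0\sqrt n/L,\qquad R=C_0L^2,\qquad\delta=n^{3/4},\qquad\lambda=n^{-1/4}/L.$$
The constant $c_0$ is small in terms of $C_1$, and $C_0$ is then chosen large. For now assume
$$L\le c_1n^{1/24}, \tag{10}$$
where the small constant $c_1$ is chosen last. For a compact convex set $K$ define the candidate set
$$M(K)=\{y\in K:\Delta(y,\Lambda,K)\le\omega/2\}.$$
It is compact and convex, and it shrinks when $K$ shrinks.

**Lemma 5.3** *Let $K_0/R$ be isotropic, and let $K\subseteq K_0$ be compact and convex with $M(K)=\emptyset$. Then $\operatorname{vol}K\le\exp(-cn/L^2)\operatorname{vol}K_0$.*

*Proof* We may assume that $K$ is a body, with centroid $y$ and covariance $A^2$, where $A$ is positive definite. Let $j=\lfloor(\omega/4\Lambda)^2\rfloor\ge cn/L^2$ and $R_1=C_2L^2$.

Suppose that fewer than $j$ eigenvalues of $A$ are below $R_1$. Let $Q$ project onto the span of the other eigenvectors. Since $A^2\succeq R_1^2Q$, Jensen's inequality and Theorem 2.1(2) give
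$$R_1\,\mathbb E\|Q\xi\|_{K-y}\le\mathbb E\|A\xi\|_{K-y}\le C\log n.$$
By homogeneity, the same bound holds with $\zeta$ in place of $\xi$. Thus $y+\Lambda Q\zeta\notin K$ with probability at most $C\log n/R_1$, and
$$\Delta(y,\Lambda,K)\le\Lambda\sqrt j+C\sqrt n\log n/R_1\le\omega/2$$
for large $C_2$. This contradicts $M(K)=\emptyset$.

Hence $j$ eigenvectors with eigenvalues below $R_1$ span a subspace $E$. By Markov's inequality, $|P_E(x-y)|\le2R_1\sqrt j$ on at least three quarters of $K$. By Theorem 2.1(5), this inequality holds on at most a fraction $(CR_1/R)^j$ of $K_0$. For large $C_0$, we obtain $\operatorname{vol}K\le\exp(-j)\operatorname{vol}K_0$. □

**Proposition 5.2** *Let $\phi:X\to[0,1]$ be continuous and convex on a convex body $X$, and let $0<\varepsilon<1/2$. Using $Cn^{1/4}L^8$ subproblems, one finds an $\varepsilon$-minimizer of $\phi$ with probability at least $2/3$.*

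*Proof* If $x^*$ is a minimizer, then
$$\phi\le\phi(x^*)+\varepsilon\quad\text{on }x^*+\varepsilon(X-x^*). \tag{11}$$
If (10) fails, Proposition 4.1 suffices, because then $n^{1/4}(\log n)^{3/2}\le CL^7$. So assume (10).

We give a test for a level $\tau\in[0,1]$. It either finds a point with $\phi\le\tau+\varepsilon$ or certifies that $\phi(x^*)>\tau-\varepsilon$. Bisection with $CL$ tests then yields a $3\varepsilon$-minimizer, and we rescale $\varepsilon$.

The test maintains a set $K\supseteq\{\phi\le\tau\}$, initially $X$. If $\operatorname{vol}K<\varepsilon^n\operatorname{vol}X$, then (11) provides the certificate. Otherwise the test starts a *phase*. It chooses coordinates in which $K/R$ is isotropic, keeps them throughout the phase, sets $m=0$, and repeats the following round.

1. Put $M=M(K)$ and $b=(1-\lambda)m+\lambda\operatorname{st}M$.
2. Draw a random subspace $U$ of dimension $2h$ and obtain $\phi_U$ by Lemma 4.1. If $b+U$ contains a feasible point with $\phi\le\tau+\varepsilon$, return that point.
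3. Replace $K$ by $K\cap\{\phi_U\le\tau\}$ and put $M^+=M(K)$. If $M^+=\emptyset$, end the phase.
4. If $w(M^+)\ge w(M)-\delta$, replace $m$ by $(1-\lambda)m+\lambda\operatorname{st}M^+$. Call such a round *advancing*.

By Lemma 5.3, $M$ is nonempty when a phase starts. The points $m$ and $b$ remain in $\operatorname{int}X$. Each round uses at most $C$ subproblems.

*Rounds that do not advance.* By Theorem 2.1, $0\le w(M)\le CnL^4$ and $\operatorname{diam}M\le n^2$ throughout the phase. Hence a phase has at most $CnL^4/\delta+1\le Cn^{1/4}L^4$ such rounds.

*Advancing rounds.* Let $S=\lambda S(M,\delta)$. This set is determined before $U$ is drawn. By Lemma 5.1,
$$0\in S\subseteq\sqrt{h/2}\,B,\qquad e(S)\le\bar e:=C\lambda n^{3/8}L^2.$$
Put $J=\lceil L/\lambda\rceil$, and for $0\le j\le J$ define
$$D_j=\{x\in X:\phi(x)\le\tau+(1-\lambda)^j\},\qquad q_j=\sqrt h/2+jC_1(\bar e+\lambda\omega).$$
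Our choices of $c_0$ and $c_1$ ensure that
$$q_J-\sqrt h/2\le Cn^{3/8}L^3+2C_1c_0\sqrt n\le\sqrt h/2.$$

We claim that after $j\le J$ advancing rounds, $m$ is $q_j$-central for $D_j$, apart from a failure probability of $2n^{-2}$ per round. Initially $D_0=X\supseteq K$, and Theorem 2.1(2) gives
$$\Delta(0,\sqrt2,X)\le\sqrt{2n}\;\mathbb P(\sqrt2\zeta\notin K)\le C\sqrt n\log n/R\le q_0.$$

For the induction step, apply Proposition 5.1 with $D=D_j$, $D^+=D_{j+1}$, and $\bar y=\operatorname{st}M$. The vector $\zeta$ is used only in the analysis. If the round advances, take $y=\operatorname{st}M^+$, so that $\lambda(y-\bar y)\in S$. Let $y'$ be the point of the updated set $K$ nearest to $y+\Lambda\zeta$.

The pair $(y,K)$ is independent of $\zeta$, and $\Delta(y,\Lambda,K)\le\omega/2$. By Theorem 2.2(3), $|y'-y-\Lambda\zeta|\le\omega$ except with probability $n^{-2}$. Proposition 5.1 then provides $x_0\in D_j$ such that $x=(1-\lambda)x_0+\lambda y'$ lies in $(b+U)\cap X$. By Lemma 4.1,
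$$\phi(x)=\phi_U(x)\le(1-\lambda)\phi(x_0)+\lambda\phi_U(y')\le\tau+(1-\lambda)^{j+1}. \tag{12}$$
Thus $x\in D_{j+1}$, and the new center is $q_{j+1}$-central for $D_{j+1}$. This proves the claim.

Since $(1-\lambda)^J\le\varepsilon$, inequality (12) shows that the test returns a point before it completes $J$ advancing rounds in one phase.

*Total count.* We have $J\le2n^{1/4}L^2$, so a phase has at most $Cn^{1/4}L^4$ rounds. By Lemma 5.3, a test has at most $CL^3$ phases. Bisection therefore needs at most $Cn^{1/4}L^8$ rounds, and we stop the method if it exceeds this budget. By (10), the budget is at most $n$, so the total failure probability is at most $2/n$. □

Applying Proposition 5.2 to $\phi_0$ proves Theorem 3.1(1). It remains to show that neither exponent can be lowered.

## 6 Lower Bounds

Let $k\le(1-\alpha)n$ and $t=10\sqrt{(\log n)/n}$. The linear span of any flat of dimension at most $k$ has codimension at least $\alpha n/2$.

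Given unit vectors $a_1,\dots,a_{n^4}$, call $a_i$ *regular* for a subspace $V$ if the projection $Q$ onto $V^\perp$ satisfies
$$|Qa_i|^2\ge\alpha/4,\qquad|\langle Qa_i,a_l\rangle|\le t\quad\text{for all }l\ne i.$$

**Lemma 6.1** *The vectors can be chosen so that $|\langle a_i,a_l\rangle|\le t$ for $i\ne l$ and, for every subspace $V$ of codimension at least $\alpha n/2$, all but a fraction $3/n$ of them are regular for $V$.*

*Proof* Draw the vectors independently and uniformly from the sphere. For fixed $x\in B$,
$$\mathbb P(|\langle x,a_i\rangle|>t/2)\le2\exp(-nt^2/8)\le n^{-12}.$$
So the first property holds with probability tending to one.

Fix a projection $Q$ of rank at least $\alpha n/2$. By concentration on the sphere, $\mathbb P(|Qa_i|^2<\alpha/3)\le n^{-12}$. The probability that this occurs for at least $n^3$ indices is at most $n^{-8n^3}$.

Join $i$ and $l$ by an edge if $|\langle Qa_i,a_l\rangle|>t/2$. Suppose that at least $2n^3$ vertices are not isolated. Two-coloring a spanning forest gives a set $I$ of $n^3$ vertices, each with a neighbor outside $I$. For fixed $I$, given the vectors outside $I$, these $n^3$ events are independent, and each has probability at most $n^{-8}$. A union bound over $I$ gives probability at most $n^{-4n^3}$.

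The projections under consideration have a $1/n$-net in operator norm with at most $(3n)^{n^2}$ elements. With probability tending to one, each projection in the net therefore has fewer than $3n^3$ exceptional indices. Passing to a nearby projection changes each quantity by at most $1/n$. □

In both constructions below, $v_1,v_2,\dots$ are drawn independently and uniformly from these vectors, and $z_1,\dots,z_p\in B$ are fixed distinct points. We fix the random draws of the method and count its output as one final flat of dimension zero. By averaging, it suffices to show that the resulting deterministic method succeeds with probability at most $1/2$.

*Proof of Theorem 3.1(2)* Let $\|\cdot\|_*$ be the norm whose unit ball is the convex hull of $tB$ and the vectors $\pm a_l$. Then $|y|\le\|y\|_*\le|y|/t$. If $a_i$ is regular for $V$, we claim that
$$|\langle a_i,y\rangle|\le(5t/\alpha)\|y\|_*\qquad(y\in V). \tag{13}$$
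Indeed, if $\|y\|_*=1$, write $y=\mu_0u+\sum_l\mu_la_l$ with $|u|\le t$ and $\sum_{l\ge0}|\mu_l|\le1$. The equation $\langle Qa_i,y\rangle=0$ gives $|\mu_i|\le4t/\alpha$. Also $|\langle a_i,y\rangle|\le|\mu_i|+t$, which proves (13).

Let $s=\lfloor\sqrt{\alpha/(120t)}\rfloor\ge c(n/\log n)^{1/4}$. For $1\le j\le s$ define
$$\Phi_j(y)=\max\Big\{2(\|y\|_*-s),\ \max_{l\le j}\Big(1-\langle v_l,y\rangle-\frac l{4s}\Big)\Big\}.$$
On $X=B$ let
$$f_i(x)=\frac12+\frac1n\Big(\Phi_s(sx)+\frac1{16}|x-z_i|^2\Big).$$
For large $n$, these functions are strongly convex and 1-Lipschitz, with values in $[0,1]$.

Suppose that $v_j,\dots,v_s$ are regular for $V$. We show that
$$\Phi_s=\Phi_j\ge5/8\quad\text{on }V. \tag{14}$$
If $\|y\|_*\ge3s$, the first term of the maximum is at least $1+|y|$ and dominates all others. If $\|y\|_*<3s$, then (13) gives $|\langle v_l,y\rangle|\le15st/\alpha\le1/(8s)$ for $l\ge j$. The $j$th linear term is then at least $5/8$ and dominates all later ones.

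Consider a method with $s-1$ subproblems. Run it with the $j$th subproblem answered using $\Phi_j$ in place of $\Phi_s$. The linear span $V_j$ of its $j$th flat depends only on $v_1,\dots,v_{j-1}$. With probability at least $1-3s^2/n\ge1/2$, each $v_l$ is regular for $V_j$ whenever $j\le l\le s$. By (14), this run then coincides with the true run, and its output satisfies $\Phi_s(s\hat x)\ge5/8$.

Let $x^*=s^{-1}\sum_{l\le s}v_l\in B$. We have $\|sx^*\|_*\le s$ and $\langle v_l,sx^*\rangle\ge1-st$, so $\Phi_s(sx^*)\le st\le1/8$. Hence $f_i(x^*)\le f_i(\hat x)-1/(4n)$ for every $i$, and $\hat x$ is not $\varepsilon$-efficient. □

*Remark 6.1* Since these objectives are 1-Lipschitz, the output also satisfies $\operatorname{dist}(\hat x,\mathcal E(X))\ge1/(4n)$. The lower bound thus applies to approximating the efficient set within Hausdorff distance $1/(5n)$, which is the error measure used in [21].

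*Proof of Theorem 3.2(2)* Put
$$\mu=8t/\alpha,\qquad J=\Big\lfloor\frac{\log(1/\varepsilon)}{12\mu}\Big\rfloor,\qquad\delta=\frac t4(1-\mu)^J.$$
Then $\delta\le1/(64J)$. Since $(1-\mu)^{3J}\ge\sqrt\varepsilon$ and $\varepsilon\le n^{-3}$, we also have $\delta^3\ge2\varepsilon$.

Let $K_0$ be the convex hull of $tB$ and the vectors $a_l$. Let $o_0=0$, and define the nested sets
$$K_j=o_j+(1-\mu)^jK_0,\qquad o_j=o_{j-1}+\mu(1-\mu)^{j-1}v_j\qquad(1\le j\le J).$$
Suppose that $v_j$ is regular for the linear span of $A-o_{j-1}$, where $A$ is a flat. The functional $\langle Qv_j,\cdot-o_{j-1}\rangle$ vanishes on $A$. On $K_j$ it is at least $(1-\mu)^{j-1}(\mu\alpha/4-t)\ge4\delta$. Therefore
$$\operatorname{dist}(A,K_j)\ge4\delta. \tag{15}$$

On $X=B$ define
$$\psi_j=\max\{0,\operatorname{dist}(\cdot,K_j)-2\delta(1-j/J)\},\qquad\Psi=\max_{1\le j\le J}\delta^j\psi_j,$$
$$g_i(x)=\Psi(x)+\delta^{J+1}\frac{1+|x-z_i|^2}5,\qquad f_i=\delta^3\log g_i.$$
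Each $g_i$ is strongly convex, so each $f_i$ is explicitly quasiconvex.

To check the Lipschitz constant, take a point of differentiability where $\Psi=\delta^j\psi_j>0$. There $|\nabla\Psi|\le\delta^j$. If $j<J$, nestedness gives $\psi_{j+1}\ge2\delta/J$, so $g_i\ge2\delta^{j+2}/J$. If $j=J$, we use $g_i\ge\delta^{J+1}/5$. Where $\Psi=0$, its gradient vanishes almost everywhere. Thus, almost everywhere,
$$|\nabla\log g_i|\le\max\{J/(2\delta^2),\,5/\delta\}+1\le\delta^{-3},$$
and the problem belongs to $\mathcal Q$.

If a flat satisfies (15), then $\psi_j\ge2\delta$ on it, while every $\psi_l\le2$ on $B$. The answer on that flat therefore depends only on $v_1,\dots,v_j$. Let $T_j$ be the index of the first flat of the method that violates (15), with $T_j=\infty$ if there is none, and put $T_0=1$. These indices are nondecreasing.

The index $T_{j-1}$ and the corresponding flat are determined by $v_1,\dots,v_{j-1}$. By Lemma 6.1 and (15),
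$$\mathbb P(T_j=T_{j-1}<\infty)\le3/n.$$
Markov's inequality gives $T_J>1+J/2$ with probability at least $1-6/n$.

On this event, a method with at most $J/2$ subproblems returns a point at distance at least $4\delta$ from $K_J$. Then $g_i(\hat x)\ge2\delta^{J+1}$, while $g_i\le\delta^{J+1}$ on $K_J$. Every point of $K_J$ improves every objective by at least $\delta^3\log2>\varepsilon$. Since $J\ge c\sqrt{n/\log n}\,\log(1/\varepsilon)$, the proof is complete. □

## 7 Conclusions

We have determined, up to logarithmic factors, the number of subproblems of proportional dimension that a randomized method needs to find a highly accurate solution of an MOP. It is $n^{1/4}$ for bounded convex objectives and $n^{1/2}$ for Lipschitz explicitly quasiconvex objectives. Neither result requires differentiability or a polyhedral feasible set. For strictly convex objectives, the method also approximates the whole efficient set with finitely many subproblems.

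Two limitations remain. The upper bounds use the full restriction of the objectives to each flat and do not bound the computation between subproblems. Also, the lower bounds hold for subproblems of dimension $o(n)$, including lines, but we do not prove matching upper bounds in that range. A natural next question is whether the exponent $1/4$ can be attained with polynomial work per subproblem.
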